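# The Value of Randomization in On-Off Systems with Strategic Customers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Traffic signals and multi-product machines serve several queues in a fixed cyclic order, and customers join only if the wait is worthwhile. For a fluid model of such systems, Sun, Liu and Yan (2025) compute the best fixed on-off durations. They also show that an optimal exhaustive policy needs to prolong service after clearance at only one queue. We determine how far their throughput can be improved when the planner commits to random durations. Customers observe the entire history, maximize expected utility and cannot renege, and each queue has utilization below one.

The gain depends on an index $\kappa\ge1$ of the customers' utilities. With $n$ queues it is at most $(n\kappa-1)/(n+\kappa-2)$, and this factor is tight for all $n\ge2$ and $\kappa\ge 1$. There is no gain for concave utilities, and we find the exact worst-case factor under discounting. If all utilizations are at least $\rho$, the gain is at most $1/(\rho(2-\rho))$ for arbitrary utilities, which is tight as $n$ grows. Finally, for bounded utilities, allowing post-clearance service at only $k$ queues loses a factor $\Theta(\sqrt{n/k})$ in the worst case.

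*Key words:* on-off systems; fluid queueing games; polling; randomized policies; tight bounds.

## 1. Introduction

A server that is shared by several queues is `on` for one of them and `off` for all the others. A signal gives green time to one approach of an intersection at a time, and a machine works on one product line before it is set up for the next. Customers react to this pattern. A driver who expects a long red light takes another route, and a buyer who expects a long lead time orders elsewhere.

Sun et al. (2025) model this interaction with $n$ fluid queues that are visited cyclically. They give a linear program for the fixed on-off durations that maximize throughput. For exhaustive service, they prove that the server needs to remain at no more than one queue after clearing it. They also argue that fixed durations entail no loss, because the planner can copy the durations that another policy produces at equilibrium.

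That argument applies to outcomes that repeat in every cycle. It does not cover a planner who tosses coins, and this can matter even when nothing is hidden from customers. Suppose that service is worth 20 times its upfront price and is discounted at rate one. A customer accepts a certain wait of at most $\ln 20\approx3$, but she accepts an exponential wait with mean up to $19$. If the `off` duration is exponential, every arrival during it faces the same residual time.

Creating this uncertainty is costly. Switchover times are known, so the planner can delay a visit unpredictably only by spending time at other queues. Moreover, customers who join early lengthen the waits of those who follow. We quantify both effects, with two kinds of results.

(i) *Sharp bounds on the gain.* We attach an index $\kappa(u)\ge1$ to each utility function $u$. If all indices are at most $\kappa$, randomization multiplies the optimal throughput by at most $(n\kappa-1)/(n+\kappa-2)$. This factor is best possible for every $n\ge2$ and $\kappa$. For each single utility $u$, the worst-case factor over all systems whose customers have that utility is exactly $\kappa(u)$. We also give exact worst-case factors for discounting customers, and for systems with a lower bound on utilization.

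(ii) *The limit of the one-queue structure.* Once durations may be random, post-clearance service at a single queue is no longer enough. For bounded utilities, restricting it to $k$ queues loses a worst-case factor between $\frac1{12}\sqrt{n/k}$ and $12\sqrt{n/k}$. A constant-factor guarantee therefore requires a constant fraction of all queues.

Concave utilities have index one. For such customers, our results show that the linear program of Sun et al. is optimal among all randomized and history-dependent cyclic policies.

**Organization of the Paper.** Section 2 discusses related work, and Section 3 sets up the model. Section 4 bounds the gain from randomization. Section 5 studies post-clearance service at few queues, and Section 6 concludes. Appendix A contains two auxiliary lemmas, and Appendix B contains the proofs.

## 2. Related Work

Strategic joining goes back to Naor (1969); see Hassin (2016) for a survey. The closest work is Sun et al. (2025), whose model and deterministic optimum are our starting point. We know of no earlier bound on the value of randomizing durations in that model. Two other streams are relevant.

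*Vacation and Polling Systems.* Economou and Kanta (2008) and Logothetis et al. (2023) study strategic customers under exponential on-off durations, and Manou et al. (2014) allow general random intervals between visits. In these single-queue models the randomness is a primitive and waiting costs are linear. Cooper et al. (1998) and Aurzada and Schwinn (2016) show that keeping the server at an empty queue can reduce delays in polling systems with nonstrategic customers. In our constructions it makes the next visits uncertain.

*Random Timing and Incentives.* Discounting appears in the queueing models of Chen and Frank (2001) and Afèche and Mendelson (2004). It is well known that it makes agents prefer random dates (DeJarnette et al. 2020). Ball and Knoepfle (2023) use attitudes toward timing risk to decide between periodic and random inspections. Koh and Sanguanmoo (2022) design a random stopping time subject to a participation constraint at every elapsed time. Our Definition 2 has the same form, and Proposition 1(iii) uses a classical comparison with the exponential law (Barlow and Proschan 1975). Our contribution is the passage from such one-agent constraints to tight bounds for queues that share a server. In contrast with queue signaling (Lingenbrink and Iyer 2019), our planner conceals no state.

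## 3. Model and Preliminaries

There are $n\ge2$ first-come-first-served fluid queues, initially empty. Queue $i$ has arrival rate $\lambda_i>0$, service rate $\mu_i>\lambda_i$ and utilization $\rho_i=\lambda_i/\mu_i$. The server visits $1,2,\dots,n,1,\dots$ in order. Leaving queue $i$ takes a switchover time $\tau_i\ge0$, and $\tau:=\sum_i\tau_i>0$.

A customer who balks receives zero. One who joins queue $i$ cannot renege, and receives $u_i(w)$ if she waits $w$. Each $u_i$ is continuous and strictly decreasing, with $u_i(0)>0>u_i(\infty)$. Its zero $\theta_i$ is the *waiting patience*.

Public information is a filtration $(\mathcal F_t)$ satisfying the usual conditions. The planner commits to a *timetable*: a sequence of finite, nonnegative, random `on` durations whose ending epochs are stopping times. Durations may depend on the whole history. Let $\iota_i(t)=1$ on the half-open intervals during which queue $i$ is `on`, and $\iota_i(t)=0$ otherwise.

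A *joining process* specifies progressively measurable joining fractions $f_i(t)\in[0,1]$. It induces the queue lengths
$$q_i(t)=\sup_{0\le s\le t}\int_s^t\big(\lambda_if_i(r)-\mu_i\iota_i(r)\big)\,dr .$$
A customer who finds a mass $x$ ahead of her has waiting time and expected utility
$$w_i(t,x)=\inf\Big\{w\ge0:\ \mu_i\int_t^{t+w}\iota_i(r)\,dr>x\Big\},\qquad U_i(t,x)=\mathbb E\big[u_i(w_i(t,x))\mid\mathcal F_t\big].$$
We compute $U_i$ from the prediction process of the timetable. This is a right-continuous measure-valued process that gives the timetable's conditional law at every finite stopping time (Knight 1975, Aldous 1981). Statements about joining hold for almost every time and sample path.

**Definition 1 (Equilibrium).** A joining process is *voluntary* if $f_i(t)=0$ whenever $U_i(t,q_i(t))<0$. It is an *equilibrium* if, in addition, $f_i(t)=1$ whenever $U_i(t,q_i(t))>0$.

The first lemma lets us bound equilibrium throughput from below without computing the equilibrium.

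**Lemma 1 (Comparison and Existence).** *Fix a timetable.*

*(i) At each queue, an equilibrium has at least the queue length and the cumulative service of any voluntary process, at all times. In particular, there is at most one equilibrium.*

*(ii) An equilibrium exists if the utilities are bounded, or if all `on` durations lie in a fixed compact subinterval of $(0,\infty)$.*

Let $N(T)$ be the expected mass served by time $T$. The *throughput* is $\limsup_{T\to\infty}N(T)/T$, and $\mathsf{OPT}$ is the supremum of equilibrium throughput over timetables. Our upper bounds on throughput use only voluntariness. They therefore also cover policies that react to queue lengths, since an equilibrium of such a policy generates a timetable together with a voluntary process.

For $L\in\mathbb R^n_+$ and $K>0$, define
$$F(L,K)=\sum_{i=1}^n\min\big\{\mu_iL_i,\ \lambda_i(L_i+K\theta_i),\ \lambda_i(1^\top L+K\tau)\big\}.$$
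By Corollary 1 of Sun et al. (2025), fixed `on` durations $L$ serve $F(L,1)$ customers per cycle. The value of their linear program is thus
$$\mathsf{DET}=\sup_{L\ge0}\frac{F(L,1)}{1^\top L+\tau}. \tag{1}$$
We call $\mathsf{OPT}/\mathsf{DET}$ the *gain*. Queue-specific rewards $r_i>0$ need no separate treatment. Replacing $(\lambda_i,\mu_i)$ by $(r_i\lambda_i,r_i\mu_i)$ preserves all waits and turns reward into throughput.

## 4. The Gain from Randomization

We first ask how many customers a single `off` period can attract. We then derive bounds for the whole system.

### 4.1. Effective Patience

**Definition 2 (Effective Patience).** Let $u$ be a utility with waiting patience $\theta$. A random delay $X\ge0$ is *acceptable* if
$$\mathbb E[u(X-t);\,X>t]\ge0\qquad\text{for all }t\ge0 .$$
The *effective patience* $\theta^*$ is the supremum of $\mathbb EX$ over acceptable delays. The *index* of $u$ is $\kappa(u)=\theta^*/\theta$.

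A delay is acceptable if its remainder is worth waiting for, however much of it has elapsed. Truncating $X$ to $\min\{X,M\}$ preserves this property, so bounded delays suffice in the supremum.

**Proposition 1.** *Let $\bar\theta>0$ solve $\int_0^{\bar\theta}u(w)\,dw=0$.*

*(i) For every utility, $\max\{\theta,\bar\theta/2\}\le\theta^*\le\bar\theta$.*

*(ii) If $u$ is concave, then $\theta^*=\theta$.*

*(iii) If $u$ is convex, then $\theta^*$ is the unique $m$ with $\mathbb E\,u(m\xi)=0$, where $\xi$ is exponential with mean one.*

For example, consider the *discounting utility* $u(w)=Ve^{-\gamma w}-1$, where $V>1$ is the ratio of value to price. Here
$$\theta=\frac{\ln V}{\gamma},\qquad\theta^*=\frac{V-1}{\gamma},\qquad\kappa(u)=\frac{V-1}{\ln V}. \tag{2}$$

In a general timetable, news about the next visit arrives gradually, and customers may start and stop joining many times. The next lemma shows that this does not help the planner.

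An `off` period of queue $i$ runs from a departure from that queue, or from time zero, to the next arrival at it. Fix one such period and a horizon $T$. Let $Y$ be the integral of $f_i$ over the part of the period before $T$, so that a mass $\lambda_iY$ joins. Split it as $Y=Y^{\rm sw}+Y^{\rm on}$, according to whether the server is switching or is `on` at another queue.

**Lemma 2 (One Off Period).** *For every timetable and voluntary joining process:*

*(i) $\mathbb EY\le\theta_i^*\,\mathbb P(Y>0)$.*

*(ii) Nobody joins while the switchover time remaining before the next visit exceeds $\theta_i$. Hence $Y^{\rm sw}\le\theta_i$.*

*(iii) $Y\le\theta_i/\rho_i$.*

For part (i), we measure time on a clock that runs only while customers join. Removing the other instants shortens every residual delay, and $Y$ itself turns out to be acceptable.

### 4.2. Sharp Bounds

**Theorem 1 (Worst-Case Gain).** *Fix $n\ge2$ and $\kappa\ge1$. Over all systems with $n$ queues and $\max_i\kappa(u_i)\le\kappa$,*
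$$\sup\frac{\mathsf{OPT}}{\mathsf{DET}}=\frac{n\kappa-1}{n+\kappa-2}.$$
*The supremum is unchanged if all queues must have the same arrival rate and the same service rate.*

For $\kappa>1$, this factor $R$ satisfies
$$\frac1{R-1}=\frac1{n-1}+\frac1{\kappa-1}.$$
The two terms reflect two limits on the planner. Each `off` period attracts on average at most $\kappa$ times the deterministic maximum. Any excess over that maximum must also be paid for with time at another queue, and such time benefits at most $n-1$ waiting queues at once.

**Corollary 1.** *If all utilities are concave, then $\mathsf{OPT}=\mathsf{DET}$.*

We now describe the construction behind the lower bound. A timetable *lingers* at a queue if the expected time in $[0,T]$ during which that queue is both `on` and empty at equilibrium is not $o(T)$. This is the analogue of a positive post-clearance duration. Let $\mathsf{OPT}_k$ be the supremum of equilibrium throughput over timetables that linger at no more than $k$ queues.

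A *cluster* is a set of consecutive queues with zero switchover times between them. Its first queue is the *leader* and the others are *followers*.

**Lemma 3 (Random Holding).** *Let $\lambda_i=1$ and $\mu_i=\mu$ for all $i$. Suppose the queues are partitioned into $b$ clusters, each preceded by a switchover time of at least $\sigma\ge0$. Suppose all followers have utility $u$, and let $X\ge\sigma$ be acceptable for $u$. Then*
$$\liminf_{\mu\to\infty}\mathsf{OPT}_b\ \ge\ \frac{n\,\mathbb EX-b\sigma}{\tau+b(\mathbb EX-\sigma)}.$$

The server stays at each leader for about $X-\sigma$ time units and then sweeps quickly through the followers. During the stay, the followers' customers keep joining because the sweep may be about to start. The lemma applies to every utility, so the index is the right measure for each utility separately.

**Theorem 2 (A Given Utility).** *Fix a utility $u$ and let $\kappa=\kappa(u)$. The supremum of the gain over $n$-queue systems with $u_1=\dots=u_n=u$ lies between*
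$$\frac{n\kappa}{n+\kappa}\qquad\text{and}\qquad\frac{n\kappa-1}{n+\kappa-2}.$$
*Over all $n$, the supremum equals $\kappa(u)$. Fixed durations are therefore optimal in every system with common utility $u$ if and only if $\kappa(u)=1$.*

### 4.3. Discounting and Utilization

The extremal utilities in Theorem 1 resemble deadlines. For discounting customers we can also compute the worst case for every $n$.

**Theorem 3 (Discounting).** *Fix $n\ge2$ and $V>1$. Let $z\in(1,V)$ be the unique solution of*
$$V-z+z\ln z=(nz-n+1)\ln V. \tag{3}$$
*Over all $n$-queue systems with utilities $u_i(w)=Ve^{-\gamma_iw}-1$ and arbitrary rates $\gamma_i>0$,*
$$\sup\frac{\mathsf{OPT}}{\mathsf{DET}}=n-\frac{n-1}{z}.$$

For $V=20$, the factor is about $1.76$ with two queues and $2.75$ with four. It tends to $19/\ln 20\approx6.34$ as $n$ grows. In the limit of the extremal construction, the stay at the leader is zero with some probability and exponential otherwise.

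The constructions so far let utilization vanish. When it does not, congestion limits the gain regardless of the customers' preferences.

**Theorem 4 (Utilization).** *Fix $\rho\in(0,1)$. Over all systems with $\min_i\rho_i\ge\rho$, with any number of queues and any utilities,*
$$\sup\frac{\mathsf{OPT}}{\mathsf{DET}}=\frac1{\rho(2-\rho)}.$$
*The supremum is unchanged if all queues must have the same rates and the same discounting utility.*

Equivalently, fixed durations lose at most a fraction $(1-\rho)^2$ of the optimal throughput. The matching timetable follows a fixed plan in almost every cycle. It keeps a small probability of abandoning the plan and moving directly to a later queue. For sufficiently convex utility, this possibility sustains joining until the backlog alone would use up almost all of the customer's patience.

## 5. Post-Clearance Service at Few Queues

Theorem 4 of Sun et al. (2025) shows that one lingering queue suffices among exhaustive policies with fixed post-clearance durations. One lingering queue also suffices to approach the worst cases in our Theorems 1–3. One might therefore expect the same structure to be nearly optimal in every system. The next result shows that it is not.

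**Theorem 5 (Number of Lingering Queues).** *Let $1\le k\le n$. Over all $n$-queue systems with bounded utilities,*
$$\frac1{12}\sqrt{\frac nk}\ \le\ \sup\frac{\mathsf{OPT}}{\mathsf{OPT}_k}\ \le\ 12\sqrt{\frac nk}.$$
*The lower bound holds with identical arrival rates, identical service rates and a common discounting utility.*

For the lower bound, we use clusters of size about $\sqrt{n/k}$, separated by switchovers longer than the waiting patience. Uncertainty created in one cluster attracts nobody in another, so each cluster needs its own lingering queue.

For the upper bound, consider a timetable with a large gain. Most of its customers must join while the server is `on` at a queue many positions away. We can then merge the `on` periods of neighboring queues without lengthening those customers' waits.

**Lemma 4 (Merging).** *Suppose utilities are bounded, and fix a timetable with its equilibrium. Partition $\{1,\dots,n\}$ into blocks of consecutive queues and select at most $k$ blocks. Call a customer* marked *if her own queue is in an unselected block and she joins while a queue in a selected block is `on`. If $N^{\rm m}(T)$ is the expected marked mass served by time $T$, then*
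$$\mathsf{OPT}_k\ge\limsup_{T\to\infty}N^{\rm m}(T)/T.$$

Theorem 5 follows by taking the block size proportional to the gain and selecting the blocks at random.

## 6. Closing Remarks

With fixed durations, a customer's utility matters only through her waiting patience. With random durations its shape matters too, and the index $\kappa(u)$ measures exactly how much it can matter in the worst case. For concave utilities, the optimum of Sun et al. cannot be improved by any timetable. For discounting utilities, it can be improved by the factor in Theorem 3, and good policies may have to linger at many queues.

Our bounds are worst-case statements and do not give an algorithm for computing $\mathsf{OPT}$ in a given system. Finding one is a natural next step. It would also be useful to find the sharp constant in Theorem 5, and the worst-case gain when all switchover times are equal.

## Appendix A. Auxiliary Results

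### A.1. Fixed Durations

**Lemma A.1.**

*(i) $\max_i\lambda_i\le\mathsf{DET}\le\mathsf{OPT}$.*

*(ii) If all $\lambda_i=\lambda$ and $\tau=\sum_i\theta_i$, then $\mathsf{DET}=\lambda$.*

*(iii) If utilities are bounded, then $\mathsf{DET}\le2\,\mathsf{OPT}_1$.*

**Proof.** Fix $L$ and let $C=1^\top L+\tau$. Put
$$a_i=\min\{\theta_i,\ C-L_i,\ (1/\rho_i-1)L_i\}.$$
From the second cycle on, let the customers of queue $i$ join from $a_i$ time units before each visit until the visit ends. The backlog clears within the visit, and nobody waits more than $a_i$. This process is voluntary and has throughput $F(L,1)/C$. If $a_i=(1/\rho_i-1)L_i$, the queue stays non-empty until the visit ends, so by Lemma 1 the timetable does not linger there.

(i) The supremum in (1) can be restricted to positive $L$, so Lemma 1 gives $\mathsf{DET}\le\mathsf{OPT}$. Sending one $L_i$ to infinity gives $\mathsf{DET}\ge\lambda_i$.

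(ii) Here $F(L,1)\le\lambda\sum_i(L_i+\theta_i)=\lambda C$. Combine this with (i).

(iii) Let $c_i=\min\{L_i,\rho_i\theta_i/(1-\rho_i)\}$. By the intermediate value theorem, some $C'\in(0,C]$ satisfies $C'=\tau+\sum_iL_i'$ with $L_i'=\min\{c_i,\rho_iC'\}$. We have $(1/\rho_i-1)L'_i\le\min\{\theta_i,C'-L'_i\}$, so the durations $L'$ linger nowhere. Their throughput is
$$\sum_i\mu_iL_i'/C'\ge\sum_i\min\{\mu_ic_i/C,\lambda_i\}.$$
The $i$th term of $F(L,1)$ is at most $\min\{\mu_ic_i,\lambda_iC\}+\lambda_iL_i$. Hence $F(L,1)/C\le\mathsf{OPT}_1+\max_i\lambda_i$. Long visits to one queue and zero-length visits to the others show that $\max_i\lambda_i\le\mathsf{OPT}_1$. ∎

### A.2. Summing over Off Periods

Fix a timetable, a voluntary process and a horizon $T$. Let $H_i$ be the expected `on` time of queue $i$ in $[0,T]$. Put $H=\sum_iH_i$ and $K=(T-H)/\tau+2$, so that
$$H+K\tau=T+2\tau. \tag{4}$$
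When a queue's $j$th `off` period starts, at least $(j-2)\tau$ switchover time has elapsed. Thus the expected number of its `off` periods that start before $T$ is at most $K$.

**Lemma A.2.**

*(i) Let $c\ge1$ and $\beta\ge0$. Suppose every `off` period of every queue $i$ satisfies*
$$\mathbb EY\le c\,\theta_i\,\mathbb P(Y>0)+\beta\,\mathbb EY^{\rm on}. \tag{5}$$
*Then $N(T)\le\mathsf{DET}\cdot\big[(1+\beta(n-1))H+cK\tau\big]$.*

*(ii) The expected mass that joins during switchovers and is served by time $T$ is at most $\mathsf{DET}\cdot(T+2\tau)$.*

**Proof.** Since $F$ is positively homogeneous, (1) gives
$$F\big((H_i)_i,cK\big)\le\mathsf{DET}\cdot(H+cK\tau). \tag{6}$$

(i) The expected mass that joins queue $i$ during its own `on` periods is at most $\lambda_iH_i$. Summing (5) over its `off` periods, the expected mass served at queue $i$ is at most
$$\min\{\mu_iH_i,\ \lambda_i(H_i+cK\theta_i),\ \lambda_iT\}+\beta\lambda_i(H-H_i).$$
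Because $T\le H+cK\tau$, the minima sum to at most the left side of (6). By Lemma A.1(i), the remaining terms sum to at most $\beta(n-1)H\cdot\mathsf{DET}$.

(ii) By Lemma 2(ii), queue $i$ contributes at most $\min\{\mu_iH_i,\lambda_iK\theta_i,\lambda_iT\}$. Apply (6) with $c=1$, and then (4). ∎

## Appendix B. Proofs

### B.1. Proofs in Section 3

**Proof of Lemma 1.** We fix a queue and drop its index. Its service rate is almost everywhere $\iota\cdot(\mu\mathbb 1\{q>0\}+\lambda f\mathbb 1\{q=0\})$.

(i) Suppose $x<y$ and $U(t,y)\ge0$. Then $w(t,y)$ is finite with positive conditional probability, and on that event $w(t,x)<w(t,y)$. Hence $U(t,x)>0$.

Let $f$ be an equilibrium and let $g$ be voluntary, with queues $q^f$ and $q^g$. Wherever $q^f<q^g$, the observation above shows that $g>0$ implies $f=1$. There the service rate under $g$ is the maximal rate $\mu\iota$. So $q^g-q^f$ has nonpositive derivative wherever it is positive, and $q^g\le q^f$.

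Now suppose the queue is `on`. If $q^f>0$, the service rate under $f$ is $\mu$. If $q^f=0$, the wait is zero, so $f=1$, and also $q^g=0$. In both cases $f$ has the weakly larger service rate. Two equilibria thus have the same queue and the same cumulative service, so they coincide.

(ii) The map $x\mapsto w(t,x)$ is nondecreasing and right-continuous. Under either hypothesis, dominated convergence shows that $U(t,\cdot)$ is nonincreasing and right-continuous. Define the progressively measurable threshold
$$\bar q(t)=\sup\{x\ge0:U(t,x)\ge0\},\qquad\sup\emptyset:=-1,$$
and the feedback rules $f_j(t,x)=\min\{1,j(\bar q(t)-x)^+\}$.

Each rule is Lipschitz in $x$, so Picard iteration gives an adapted queue process $q_j$. The rules are nonincreasing in $x$ and nondecreasing in $j$. As in (i), both $q_j$ and its service rate are therefore nondecreasing in $j$. The cumulative inflows thus converge locally uniformly to an adapted limit $\Lambda(t)=\lambda\int_0^tf$ with $f\in[0,1]$, whose queue is $q=\lim_jq_j$. Moreover, $f=1$ almost everywhere on $\{q<\bar q\}$ and $f=0$ almost everywhere on $\{q>\bar q\}$.

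If $U(t,q(t))>0$, right-continuity gives $q(t)<\bar q(t)$, so $f(t)=1$. It remains to show that $f=0$ almost everywhere on
$$B=\{(t,\omega):U(t,q(t))<0,\ q(t)=\bar q(t)\}.$$
On $B$ we have $q(t)>0$ and $U(t,q(t)-)\ge0$. So the event $J_t$ that $w(t,\cdot)$ jumps at $q(t)$ has positive conditional probability.

On $J_t$, the mass present at time $t$ finishes service exactly at the end of a visit. That is, $\Lambda(t)$ equals the cumulative service at some departure epoch. On each path these values form a countable set, so $\int\mathbb 1_{J_t}\,d\Lambda(t)=0$. Taking expectations gives $\mathbb E\int f(t)\,\mathbb P(J_t\mid\mathcal F_t)\,dt=0$, and hence $f=0$ almost everywhere on $B$. ∎

### B.2. Proofs in Section 4

**Proof of Proposition 1.** For the upper bounds, let $X$ be bounded and acceptable, with $\mathbb P(X>0)>0$.

(i) The function $G(x)=\int_0^xu$ is concave. Integrating the acceptability condition over $t$ gives $0\le\mathbb EG(X)\le G(\mathbb EX)$, so $\mathbb EX\le\bar\theta$. The constant $\theta$ is acceptable. So is the uniform law on $[0,\bar\theta]$, because $G\ge0$ on that interval.

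(ii) Jensen's inequality gives $0\le\mathbb E[u(X)\mid X>0]\le u(\mathbb E[X\mid X>0])$. Hence $\mathbb EX\le\theta$.

(iii) The function $m\mapsto\mathbb Eu(m\xi)$ is continuous and strictly decreasing, and it has a zero $m_0$. By memorylessness, $m_0\xi$ is acceptable.

For the converse, let $I(t)=\mathbb E(X-t)^+$ and $S(t)=\mathbb P(X>t)$. Put $m=\sup I(t)/S(t)$, over $t$ with $S(t)>0$. Since $I'=-S\le-I/m$ almost everywhere, $I(t+w)\le I(t)e^{-w/m}$. By convexity, there is a measure $\nu$ on $(0,\infty]$ with $u(0)-u(x)=\int\min\{x,w\}\,\nu(dw)$. Acceptability then gives
$$u(0)S(t)\ge\int\big(I(t)-I(t+w)\big)\,\nu(dw)\ge I(t)\int(1-e^{-w/m})\,\nu(dw).$$
Divide by $S(t)$ and take the supremum:
$$u(0)\ge\int m(1-e^{-w/m})\,\nu(dw)=u(0)-\mathbb Eu(m\xi).$$
Thus $\mathbb EX\le m\le m_0$. ∎

**Proof of Lemma 2.** Drop the queue index. Write the `off` period as $[D,A)$, and let $W(t)=w(t,q(t))$.

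(i) Let $P=[D,A)\cap[0,T)$, and put $y(t)=\int_D^tf$ for $t\in P$. A customer who joins at $t\in P$ waits
$$W(t)\ge A-t\ge Y-y(t).$$
For any bounded measurable $\varphi\ge0$, the factor $\mathbb 1_P(t)\varphi(y(t))f(t)$ is $\mathcal F_t$-measurable. Voluntariness, followed by the substitution $y=y(t)$, gives
$$0\le\mathbb E\int_P\varphi(y(t))f(t)\,u(W(t))\,dt\le\mathbb E\int_0^Y\varphi(y)\,u(Y-y)\,dy=\int_0^\infty\varphi(y)\,\mathbb E[u(Y-y);Y>y]\,dy.$$
The last expectation is right-continuous in $y$, because $Y\le T$. It is therefore nonnegative for every $y$. So the law of $Y$ given $Y>0$ is acceptable, which proves (i).

(ii) The remaining switchover time is known at time $t$ and is a lower bound on $W(t)$. If it exceeds $\theta$, joining has negative utility with certainty.

(iii) A joining customer has $W(t)\ge q(t)/\mu\ge\rho\,y(t)$. Hence nobody joins once $y(t)>\theta/\rho$. ∎

**Proof of Lemma 3.** By truncation we may assume $X\le M$, where $M\ge\max\{\theta,\sigma\}$. Fix $\varepsilon\in(0,1)$.

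*Step 1: Slack.* On $[\theta,M]$, the function $u((1-\varepsilon)r)-u(r)$ has a positive minimum. Choose $\alpha\in(0,1)$ so that $\alpha|u(M)|$ is below this minimum. Then $u((1-\varepsilon)r)>(1-\alpha)u(r)$ on $[\theta,M]$. The same holds on $[0,\theta)$, where $u(r)>0$. By compactness, all small $\delta>0$ satisfy
$$u((1-\varepsilon)r+2\delta)\ge(1-\alpha)u(r)\qquad\text{for }r\in[0,M]. \tag{7}$$
Put $X'=(1-\varepsilon)X+\delta$ and $\sigma'=(1-\varepsilon)\sigma$. Take $\mu\ge n(M+\delta)/\delta$.

*Step 2: The timetable.* For each cluster and cycle, use an independent copy of $X'$. Keep the leader `on` for $X'-\sigma'$ and each follower `on` for $X'/\mu$. Public information is the history of the timetable. No draw has to be concealed, since the server can leave the leader according to the hazard of $X'-\sigma'$. All durations lie in $[\delta/\mu,M+\delta]$, so an equilibrium exists.

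*Step 3: A voluntary process.* From the second cycle on, let the leader's customers join while the leader is `on`. They do not wait. Let the followers' customers join during the window of length $X'$ that ends when the server leaves the leader. This window opens at a known moment of the preceding switchover. Each follower accumulates a mass $X'$, which its visit clears exactly.

A customer who arrives $t$ time units into the window knows only that $X'>t$. She waits at most $X'-t+nX'/\mu\le X'-t+\delta$. There are two cases.

- If $t\ge\delta$, put $s=(t-\delta)/(1-\varepsilon)$. She knows that $X>s$ and waits at most $(1-\varepsilon)(X-s)+\delta$. By (7), her expected utility is at least $(1-\alpha)\,\mathbb E[u(X-s)\mid X>s]\ge0$.
- If $t<\delta$, she knows nothing about $X$ and waits at most $(1-\varepsilon)X+2\delta$. Her expected utility is at least $(1-\alpha)\,\mathbb Eu(X)\ge0$.

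The process is thus voluntary, and it keeps each follower non-empty throughout its visits. By Lemma 1, the timetable lingers only at leaders. By the renewal-reward theorem, its throughput is at least
$$\frac{n\,\mathbb EX'-b\sigma'}{\tau+b(\mathbb EX'-\sigma')+(n-b)\,\mathbb EX'/\mu}.$$
Let $\mu\to\infty$, then $\delta\to0$, and then $\varepsilon\to0$. ∎

**Proof of Theorem 1 and Corollary 1.** Let $R=(n\kappa-1)/(n+\kappa-2)$.

*Upper bound.* By Lemma 2(i) and (ii), condition (5) holds with $(c,\beta)=(\kappa,0)$ and with $(c,\beta)=(1,1)$. It therefore holds for their convex combination with
$$\beta=\frac{\kappa-1}{n+\kappa-2},\qquad c=(1-\beta)\kappa+\beta.$$
For this choice, $c=1+\beta(n-1)=R$. Lemma A.2(i) and (4) give $N(T)\le R\cdot\mathsf{DET}\cdot(T+2\tau)$. Together with Lemma A.1(i), this settles the case $\kappa=1$. Corollary 1 then follows from Proposition 1(ii).

*Lower bound.* Fix $a\in(1,\kappa)$ and a small $\varepsilon>0$. Choose a utility with
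$$u(0)=a-1+\varepsilon,\qquad u(1)=a-1,\qquad u(1+\varepsilon)=-1+\varepsilon,\qquad u(\infty)=-1.$$
Then $1<\theta<1+\varepsilon$. As $\varepsilon\to0$, we have $\int_0^\kappa u\to a-\kappa<0$. For small $\varepsilon$, Proposition 1(i) therefore gives $\kappa(u)\le\bar\theta/\theta<\kappa$.

Let $X$ be geometric on $\{1,2,\dots\}$ with mean $a$. Given $X>t$, the residual $X-t$ is at most one with probability $1/a$. Its expected utility is at least $(a-1)/a-(1-1/a)=0$, so $X$ is acceptable.

Take unit arrival rates and a single cluster. Give the followers utility $u$, and give the leader utility $\varepsilon-w$, which has index one. Set $\tau=\tau_n=\varepsilon+(n-1)\theta\ge1$. Then $\mathsf{DET}=1$ by Lemma A.1(ii). Lemma 3 with $\sigma=1$ gives
$$\liminf_{\mu\to\infty}\mathsf{OPT}\ge\frac{na-1}{\tau+a-1}.$$
Let $\varepsilon\to0$ and then $a\to\kappa$. ∎

**Proof of Theorem 2.** The upper bound is Theorem 1. For the lower bound, take unit arrival rates and one cluster with $\tau=\tau_n=n\theta$, so that $\mathsf{DET}=1$. Apply Lemma 3 with $\sigma=0$ and let $\mathbb EX\to\theta^*$. This gives $n\theta^*/(n\theta+\theta^*)=n\kappa/(n+\kappa)$. Both bounds are at most $\kappa$ and converge to $\kappa$. ∎

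**Proof of Theorem 3.** The left side of (3) minus the right side is positive at $z=1$ and negative at $z=V$. Its derivative is $\ln z-n\ln V<0$ in between, so $z$ is well defined. Let $R=n-(n-1)/z\ge1$. Then (3) reads
$$V-z+z\ln z=zR\ln V. \tag{8}$$

*Upper bound.* Fix a queue and an `off` period $[D,A)$, and drop the index. Let $t_0$ be the infimum of the times at which the integral defining $Y$ has become positive. This is a stopping time, and it is finite exactly on $E=\{Y>0\}$. Let $\sigma_0$ be the switchover time between $t_0$ and $A$. It is known at $t_0$, and $\sigma_0\ge Y^{\rm sw}$.

Let $p(t)=e^{\gamma t}\,\mathbb E[e^{-\gamma A}\mid\mathcal F_t]$, in its right-continuous version. Every wait in the period is at least $A-t$. Voluntariness therefore gives $Vp(t)\ge1$ at almost every time in the period with $f(t)>0$. By right-continuity, $Vp(t_0)\ge1$ on $E$.

Let $Q$ be the set of times in $[t_0,A)\cap[0,T)$ at which another queue is `on`. The integral of $e^{\gamma(t-t_0)}$ over the switchovers in $[t_0,A)$ is at least $\int_0^{\sigma_0}e^{\gamma s}ds$. Hence, on $E$,
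$$1=e^{-\gamma(A-t_0)}+\gamma\int_{t_0}^Ae^{-\gamma(A-t)}dt\ \ge\ e^{-\gamma(A-t_0)}e^{\gamma\sigma_0}+\gamma\int_Qf(t)e^{-\gamma(A-t)}dt .$$
Multiply by $V$ and take expectations on $E$, conditioning on $\mathcal F_{t_0}$ in the first term and on $\mathcal F_t$ in the second. This gives
$$V\,\mathbb P(E)\ge\mathbb E\big[e^{\gamma Y^{\rm sw}};E\big]+\gamma\,\mathbb EY^{\rm on}.$$
Now use the tangent bound $e^x\ge z+z(x-\ln z)$, equation (8) and $\ln V=\gamma\theta$. We obtain
$$z\,\mathbb EY^{\rm sw}+\mathbb EY^{\rm on}\le zR\,\theta\,\mathbb P(E).$$
This is (5) with $c=R$ and $\beta=1-1/z$. Since $1+\beta(n-1)=R$, Lemma A.2(i) and (4) give $\mathsf{OPT}\le R\cdot\mathsf{DET}$.

*Lower bound.* Take unit arrival rates and one cluster. Give the followers discount rate one. Set $\tau=\tau_n=\theta_1+(n-1)\ln V$, so that $\mathsf{DET}=1$.

Let $\sigma=\ln z\le\tau$ and $X=\sigma+Z$. Here $Z$ is exponential with mean $V-1$ with probability $(V-z)/(V-1)$, and zero otherwise. Then $\mathbb EZ=V-z$ and $V\,\mathbb Ee^{-X}=1$, which gives acceptability for $t<\sigma$. For $t\ge\sigma$, the residual is exponential with mean $V-1$ and has expected utility zero.

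Apply Lemma 3 and let $\gamma_1\to\infty$, so that $\theta_1\to0$. The supremum of the gain is at least
$$\frac{(n-1)\ln z+n(V-z)}{(n-1)\ln V+V-z}.$$
By (8), $\ln z=R\ln V-(V-z)/z$. Substituting shows that this ratio equals $R$. ∎

**Proof of Theorem 4.** *Upper bound.* By Lemma 2(iii), condition (5) holds with $(c,\beta)=(1/\rho,0)$. Also $\mu_i\le\lambda_i/\rho\le\mathsf{DET}/\rho$. Therefore
$$N(T)\le\mathsf{DET}\cdot(H+K\tau/\rho)\qquad\text{and}\qquad N(T)\le\sum_i\mu_iH_i\le\mathsf{DET}\cdot H/\rho .$$
Averaging with weights $1/(2-\rho)$ and $(1-\rho)/(2-\rho)$ gives
$$N(T)\le\mathsf{DET}\cdot\frac{T+2\tau}{\rho(2-\rho)}.$$

*Lower bound.* Let $n>1/\rho$, and set $\mu_i=1$, $\lambda_i=\rho$ and $u_i(w)=e^{\gamma(1-w)}-1$ for all $i$. Let $\tau=\tau_n=n$. Then $\theta_i=1$ and $\mathsf{DET}=\rho$ for every $\gamma$. Fix $\ell,\varepsilon\in(0,1)$ and put $L=\ell/(1-\rho)$. Choose an integer $M$ with $\eta:=L/M<1-\ell$.

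In a *regular cycle*, the plan is to serve each queue for $M$ slots of length $\eta$. Before each slot, the plan is abandoned with probability $\varepsilon/(nM)$. In that case the planner picks uniformly among the slot's queue and all later queues. It moves to that queue immediately, serves it for a further time $L$, and gives zero time to the remaining queues. One *recovery cycle* follows, in which every queue is served for time $L$. All other cycles are regular.

Define a joining process as follows. Only customers of queues $i\ge1/\rho$ join, and only during regular cycles while the plan stands. They join from $\ell/\rho$ time units before their planned visit until it ends. This window fits in the cycle, since $(i-1)L\ge\ell/\rho$. Each queue stays at or below $\ell$ and is empty at the start of every regular cycle.

A customer who joins in the last slot of her queue is served within that slot. Any other joining customer has probability at least $\varepsilon/(n^2M)$ that the next coin abandons the plan in favor of her queue. She then waits at most $\eta+\ell<1$. In both cases her expected utility is at least
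$$\frac{\varepsilon}{n^2M}\,e^{\gamma(1-\ell-\eta)}-1,$$
which is positive for large $\gamma$. So the process is voluntary.

Consider a regular cycle together with its recovery cycle, if there is one. Its expected length is at most $(1+2\varepsilon)n(L+1)$. With probability at least $1-\varepsilon$ the plan is completed. Then at least $n-1/\rho$ queues each serve a mass $\ell+\rho L=L$. By Lemma 1 and the renewal-reward theorem,
$$\frac{\mathsf{OPT}}{\mathsf{DET}}\ge\frac{(1-\varepsilon)(n-1/\rho)L}{\rho\,(1+2\varepsilon)\,n(L+1)}.$$
This tends to $1/(\rho(2-\rho))$ as $n\to\infty$, $\varepsilon\to0$ and $\ell\to1$. ∎

### B.3. Proofs in Section 5

**Proof of Lemma 4.** *Step 1: The new timetable.* Modify each cycle as follows.

- An unselected queue stays `on` for as long as its old visit spent serving marked customers.
- The last queue of a selected block receives the sum of the block's old `on` durations. The block's other queues receive zero.

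Marked customers join during `off` periods, so in the old timetable they are served from a non-empty queue, at full rate.

A *pass* runs from the server's arrival at the first queue of a selected block to its departure from the last. Call the switchovers within a pass *internal*. Call an old instant *kept* if a selected queue is `on`, a marked customer is in service, or a non-internal switchover is under way. Define
$$\psi(t)=(\text{kept time in }[0,t])+(\text{total internal switchover time of all passes begun by }t).$$
In the new timetable, each pass performs its internal switchovers first. Hence $\psi$ maps almost every kept instant to the corresponding new instant. It is adapted, nondecreasing, right-continuous and unbounded.

*Step 2: The new information.* The times $\phi(s)=\inf\{t:\psi(t)>s\}$ are finite stopping times. The filtration $\mathcal G_s=\mathcal F_{\phi(s)}$ satisfies the usual conditions, and composition with $\phi$ preserves progressive measurability (Revuz and Yor 1999, Chapter V, §1).

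Each new departure epoch $D'$ is determined by the old history up to an old stopping time $D$ such that $\psi(t)\le D'$ for $t<D$. If an internal switchover follows $D'$, take $D$ to be the start of the pass. Otherwise take the end of the same visit. Thus $D'\le s$ implies $D\le\phi(s)$, and
$$\{D'\le s\}=\{D'\le s\}\cap\{D\le\phi(s)\}\in\mathcal G_s .$$
So the new durations form a timetable with public information $(\mathcal G_s)$.

*Step 3: A voluntary process.* Let $g_i(s)=f_i(\phi(s))$ if queue $i$ is unselected and a selected queue is `on` at new time $s$. Let $g_i(s)=0$ otherwise. Exactly the marked customers join, in their old order.

Each new visit to an unselected queue serves exactly the marked mass of the old visit, and all that mass is present when the visit starts. So the queue is non-empty throughout the visit. Almost every marked customer who joined at $t$ and was served at $t'<\infty$ now joins at $\psi(t)$ and is served at $\psi(t')$.

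At time $t'$ the server is at an unselected queue, so every pass begun by then is complete. It follows that
$$\psi(t')-\psi(t)\le t'-t\qquad\text{and}\qquad\psi(t')\le t' .$$
Thus no marked customer waits longer than before. This also holds trivially for those who were never served. Conditioning on $\mathcal G_s=\mathcal F_{\phi(s)}$, a customer who joins at new time $s$ has expected utility at least $U_i(\phi(s),q_i(\phi(s)))$. On selected `on` periods $\phi$ is a piecewise translation, so it preserves null sets. This utility is therefore nonnegative for almost every joining customer, and $g$ is voluntary.

By Lemma 1, the new timetable has an equilibrium. That equilibrium serves at least $N^{\rm m}(T)$ by time $T$ in expectation, and it keeps unselected queues non-empty while they are `on`. So the timetable lingers only at the last queues of selected blocks. ∎

**Proof of Theorem 5.** *Lower bound.* Let $m=\lfloor\sqrt{n/k}\rfloor$. If $m=1$, the claim follows from $\mathsf{OPT}\ge\mathsf{OPT}_k$. Assume $m\ge2$.

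Form $b=\lfloor n/m\rfloor$ clusters, each with between $m$ and $2m$ queues. Put a switchover of length $n/b\ge2$ after each, so that $\tau=n$. Let $\lambda_i=1$ and $\mu_i=\mu$. By (2), we can choose a common discounting utility with $\theta=1$ and $\theta^*=m$. Lemma 3 with $\sigma=0$ gives
$$\liminf_{\mu\to\infty}\mathsf{OPT}\ge\frac{nm}{n+bm}\ge\frac m2 .$$

Now take any timetable that lingers at no more than $k$ queues. We bound the expected mass that joins by time $T$ in three parts.

1. *Customers who join during a switchover or while their own queue is `on`.* By Lemma 2(ii) and (4), they contribute at most $nK+H=T+2n$.
2. *Customers who join while a non-lingering queue is `on`.* Each such queue serves a mass of at most $T$, so its expected `on` time is at most $T/\mu+o(T)$. These customers contribute at most $n^2T/\mu+o(T)$.
3. *Customers who join while a lingering queue other than their own is `on`.* By Lemma 2(ii), their queue is in the same cluster as that lingering queue. There are at most $2mk$ such queues. By Lemma 2(i), each contributes at most $mK\le m(T/n+2)$.

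Hence
$$\mathsf{OPT}_k\le1+\frac{n^2}{\mu}+\frac{2km^2}{n}\le3+\frac{n^2}{\mu}.$$
Letting $\mu\to\infty$, the supremum of the ratio is at least $m/6\ge\frac1{12}\sqrt{n/k}$.

*Upper bound.* Fix a timetable whose equilibrium has throughput $R\cdot\mathsf{DET}$. By Lemma A.1(i), $R\le n$. We show that $R\cdot\mathsf{DET}\le12\sqrt{n/k}\cdot\mathsf{OPT}_k$. If $R<6\sqrt{n/k}$, this follows from Lemma A.1(iii).

Otherwise $R\ge6$. Put $m=\lfloor R/2\rfloor-1$, so that $R/4\le m<n$ and $m+1\le R/2$. Partition the queues into $b=\lceil n/m\rceil$ consecutive blocks of size at most $m$. Then $2\le b\le2n/m$.

Call a customer *eligible* if she joins while a queue outside her own block is `on`. Customers who join while a queue of their own block is `on` do so at total rate at most $m\max_i\lambda_i\le m\cdot\mathsf{DET}$. Those who join during switchovers are covered by Lemma A.2(ii). So the expected eligible mass served by time $T$ is at least
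$$N(T)-(m+1)\,\mathsf{DET}\cdot(T+2\tau).$$
Divided by $T$, this has limit superior at least $R\cdot\mathsf{DET}/2$.

Select $s=\min\{k,\lfloor b/2\rfloor\}$ blocks uniformly at random. Each eligible customer is marked with probability
$$p=\frac{s(b-s)}{b(b-1)}\ge\frac s{2b}\ge\min\Big\{\frac{km}{4n},\frac16\Big\}.$$
There are finitely many selections, so one of them has $\limsup_TN^{\rm m}(T)/T\ge pR\cdot\mathsf{DET}/2$. Lemma 4 now gives
$$\frac{R\cdot\mathsf{DET}}{\mathsf{OPT}_k}\le\frac2p\le\max\Big\{\frac{32n}{kR},\,12\Big\}\le12\sqrt{\frac nk}. \qquad ∎$$
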